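\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\qm}{QM}
\DeclareMathOperator{\aff}{aff}

\title[Exactness in Multilinear Programming]{The Order of Exactness of the
Semidefinite Hierarchy for Disjointly Constrained Multilinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
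Kellner proved that the sum of squares hierarchy for maximizing a multilinear
function on a product of polytopes converges in finitely many steps if there
are finitely many optimal solutions, and hence for generic objectives. We
sharpen this theorem in three ways. First, finite convergence holds if and only
if the gradient of the objective takes finitely many values on the optimal set.
Second, under Kellner's hypothesis $O(\delta^{-1/2}\log(2\delta/\gamma))$ steps
suffice, where $\gamma\le\delta$ are the two smallest of certain margins
attached to the factors, and this bound is optimal. Third, the fraction of
objectives for which step $t$ is not exact is $\Theta(t^{-4})$. All three
results hold for every fixed product of at least two polytopes, simple or not.

As applications we determine which containments of $\HH$-polytopes in
$\VV$-polytopes the hierarchy certifies, and for which bimatrix games it
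converges finitely.
\end{abstract}

\maketitle

\section{Introduction}

Let $l\ge2$, let $P_i\subseteq\R^{d_i}$ be polytopes, and let
$f(x_1,\ldots,x_l)$ be \emph{multilinear}, by which we mean affine in each block
$x_i\in\R^{d_i}$. The associated disjointly constrained multilinear program is
\begin{equation}\label{eq:mlp}
  f^*:=\max\{f(x_1,\ldots,x_l)\mid x_1\in P_1,\ldots,x_l\in P_l\}.
\end{equation}
Already the bilinear case is NP-hard, and it includes bimatrix games and
containment problems for polytopes. Lasserre's hierarchy~\cite{lasserre} gives
semidefinite upper bounds $f_t$, which decrease to $f^*$ by Putinar's
theorem~\cite{putinar}. Extending joint work with Theobald~\cite{kt},
Kellner~\cite[Theorem 3.1]{kellner} showed that $f_t=f^*$ for some $t$ whenever
\eqref{eq:mlp} has finitely many optimal solutions. This is the case for almost
every $f$. His proof, like Nie's proof of generic finite convergence for general
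polynomial programs~\cite{nie}, rests on Marshall's boundary Hessian
condition~\cite{marshall}. It gives no bound on $t$ and no information on the
remaining instances.

Several quantitative results have appeared since. Huang~\cite{huang} bounds the
first exact order for general polynomial programs, assuming linearly independent
active constraints, strict complementarity and second order sufficiency at all
optimal solutions. His bound is explicit, but exponential in a power of the
inverse of the smallest multiplier. Taveira Blomenhofer et al.~\cite{optimal}
have announced, with formal proofs, that the worst-case error $f_t-f^*$ has order
$t^{-4}$ when active constraints are linearly independent. Earlier bounds for the
cube are in~\cite{baldislot,gkv}, and the expected error for random forms on the
sphere is studied in~\cite{sphere}. An upper bound on the error does not show
that a step is exact. The cone of objectives for which a given step is exact was
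considered by Henrion~\cite{henrion}. For bilinear programs,
Tawarmalani~\cite{tawarmalani} obtains finite convergence with a different
hierarchy, based on rational functions.

In this paper we keep Kellner's hierarchy and prove three sharp statements about
it; see Theorem~\ref{thm:main}. We replace his sufficient condition by a
necessary and sufficient one. In all cases covered by his theorem we bound the
first exact order, optimally in two parameters. Finally, we quantify the word
``generic'': for a random objective, step $t$ fails to be exact with probability
$\Theta(t^{-4})$. The reason for the exponent is that a near tie between adjacent
vertices in one factor raises the order only logarithmically. Polynomial growth
of the order requires near ties in two different factors, and these occur in
codimension two. Our constants depend on the polytopes, and we make no claim
about their growth with the dimension.

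Section~\ref{sec:mlp} contains the geometric preliminaries. The main theorem is
stated and proved in Section~\ref{sec:sos}. Section~\ref{sec:apps} treats polytope
containment, where we answer a question from~\cite{kt}, and bimatrix games.

\section{Multilinear programs and their optimal faces}\label{sec:mlp}

Write $\P=P_1\times\cdots\times P_l$. We use the following normalization for $\P$,
for its factors, and for any other polytope $P$ on which we seek certificates.

\begin{assum}\label{ass}
The polytope $P\subseteq\R^d$ has dimension $d\ge1$. It is given by its facet
inequalities $g_1,\ldots,g_m\ge0$, scaled so that $g_j\le1$ on $P$.
\end{assum}

By Farkas' Lemma and boundedness, every affine function that is nonnegative on
$P$ is a nonnegative combination of the $g_j$. Thus redundant inequalities do not
affect the hierarchy. In~\cite{kellner} the description of $P_i$ may also contain
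linear equations defining its affine hull. Eliminating them preserves
multilinearity and all bounds $f_t$, so Assumption~\ref{ass} loses nothing. In
that setting, gradients are to be taken along the affine hull.

The faces of $\P$ are the products $F_1\times\cdots\times F_l$ of faces of the
factors. If a point in the relative interior of a face is optimal, then varying
one block at a time shows that the whole face is optimal. Hence the optimal set
is a union of faces~\cite[Corollary 2.3]{kellner}.

An edge of $\P$ has \emph{type} $i$ if only $x_i$ varies along it. For a
multilinear $p\ge0$ on $\P$, let $\mu_i(p)$ be the least value of $p$ at the
midpoint of an edge of type $i$. The \emph{margins} of a nonconstant objective
$f$ are the $l$ numbers
\[
  \mu_i\Big(\frac{f^*-f}{f^*-\min_\P f}\Big)\in[0,1],\qquad i=1,\ldots,l .
\]
All margins are positive if and only if no edge is optimal, that is, if and only
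if the optimal set is finite. For infinite optimal sets we need the following
observation. Here $I(F)$ is the vanishing ideal of $\aff F$.

\begin{lemma}\label{lem:geometry}
Let $f$ be nonconstant, put $p=f^*-f$, and suppose that $\nabla f$ takes finitely
many values on the optimal set. For every maximal optimal face $F$ there is an
affine function $a_F\ge0$ on $\P$ whose zero set in $\P$ is $F$ and which
satisfies $p-a_F\in I(F)^2$. Distinct maximal optimal faces have disjoint affine
hulls.
\end{lemma}

\begin{proof}
Since $F$ is connected, $\nabla p$ is constant on $F$, and hence on $\aff F$. Also
$p=0$ on $\aff F$. So $p$ has the same first order Taylor polynomial $a_F$ at all
points of $\aff F$, which means that $p-a_F\in I(F)^2$. By multilinearity,
\[
  a_F(x)=\sum_{i=1}^l p(z_1,\ldots,z_{i-1},x_i,z_{i+1},\ldots,z_l)
  \qquad(z\in F).
\]
The $i$-th summand is nonnegative on $P_i$. It vanishes on $F_i$ and its gradient
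does not depend on $z$, so it does not depend on $z\in F$. Replacing $F_i$ by the
zero set of this summand in $P_i$ therefore gives an optimal face containing $F$.
By maximality that zero set is $F_i$. Thus the zero set of $a_F$ in $\P$ is $F$.
If $\aff F$ meets $\aff F'$, then $a_F=a_{F'}$ and so $F=F'$.
\end{proof}

\section{Exactness of the semidefinite hierarchy}\label{sec:sos}

The truncated quadratic module of $P$ is
\[
 \qm_t(P)=\Big\{\sigma_0+\sum_{j=1}^m\sigma_jg_j\ \Big|\
 \sigma_j\text{ sos},\ \deg\sigma_0\le2t,\ \deg\sigma_j\le2t-2\ (j\ge1)\Big\},
\]
where sos stands for sum of squares. Let $\qm(P)=\bigcup_t\qm_t(P)$. The hierarchy
of~\cite{kellner} is
\begin{equation}\label{eq:hierarchy}
  f_t:=\inf\{\mu\mid\mu-f\in\qm_t(\P)\}.
\end{equation}
Its \emph{order of exactness} $t^*(f)$ is the least $t\ge1$ with $f_t=f^*$, or
$\infty$ if there is none. For $0<\gamma\le\delta\le1$ put
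\[
  T(\gamma,\delta):=\delta^{-1/2}\log(2\delta/\gamma).
\]

\begin{thm}\label{thm:main}
Let $l\ge2$ and let $P_1,\ldots,P_l$ satisfy Assumption~\ref{ass}. There are
constants $c,C>0$, depending only on these polytopes, with the following
properties.
\begin{enumerate}
\item The hierarchy~\eqref{eq:hierarchy} converges in finitely many steps if and
only if $\nabla f$ takes finitely many values on the set of optimal solutions
of~\eqref{eq:mlp}.
\item If there are finitely many optimal solutions and $\gamma\le\delta$ are the
two smallest margins of $f$, then
\[
  t^*(f)\le C\,T(\gamma,\delta).
\]
Conversely, for all $0<\gamma\le\delta\le c$ there is an $f$ with these two
smallest margins and $t^*(f)\ge c\,T(\gamma,\delta)$.
\item If the coefficient vector of $f$ is uniformly distributed in the unit ball,
then
\[
  c\,t^{-4}\le\Pr[f_t\ne f^*]\le C\,t^{-4}\qquad\text{for all }t\ge1 .
\]
\end{enumerate}
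\end{thm}

For instance, the optimal sets of $-x-y-xyz$ on $[0,1]^3$ and of $-y-xy$ on
$[0,1]^2$ are both edges. By part~(1), convergence is finite in the first case
and not in the second. By part~(3), the random variable $t^*(f)$ has finite
moments of all orders below four, and its fourth moment is infinite.

In the proofs, $c$ and $C$ denote positive constants that may change from line to
line. They depend only on the polytopes and on auxiliary data that have been
fixed. Nonintegral orders are rounded up. We write $a\preceq_tb$ if
$b-a\in\qm_t$, and drop the index when the order has been specified. We use the
following rules.
\begin{enumerate}
\item[(R1)] If $a\succeq_t0$ and $\sigma$ is sos of degree at most $2s$, then
$\sigma a\succeq_{t+s}0$.
\item[(R2)] Composition with an affine map $P'\to P$ sends $\qm_t(P)$ into
$\qm_t(P')$. This is Farkas' Lemma.
\item[(R3)] A univariate polynomial of degree at most $t$ that is nonnegative on
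$[0,1]$ lies in $\qm_t([0,1])$. This is the Markov--Luk\'acs theorem.
\end{enumerate}
In a representation of $q\in\qm_t(P)$, each summand lies between $0$ and $q$ on
$P$. Since $P$ has interior points, $\qm_t(P)$ is closed by compactness. In
particular, $f_t=f^*$ if and only if $f^*-f\in\qm_t(\P)$.

\subsection{The criterion for finite convergence}
The quadratic module of a polytope is Archimedean~\cite[Theorem 7.1.3]{marshall}.
Hence Putinar's theorem and its matrix version apply.

\begin{prop}[Scherer and Hol~\cite{schererhol}]\label{prop:matrix}
A symmetric polynomial matrix that is positive definite on $P$ can be written as
$A_0^TA_0+\sum_jg_jA_j^TA_j$ with rectangular polynomial matrices $A_j$.
\end{prop}

In the next lemma we first subtract multiplier terms and then represent the
remainder by a positive definite matrix. For isolated zeros this scheme is used
in~\cite{huang}. The second step is an instance of a theorem of Burgdorf,
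Scheiderer and Schweighofer~\cite[Theorem 7.11]{bss}; we include a direct
argument.

\begin{lemma}\label{lem:faces}
Let $h\ge0$ on $P$ be a polynomial whose zero set in $P$ is a union of proper
faces $F_1,\ldots,F_r$ with pairwise disjoint affine hulls. Suppose that for each
$k$ there is an affine $a_k\ge0$ on $P$, with zero set $F_k$ in $P$, such that
$h-a_k\in I(F_k)^2$. Then $h\in\qm(P)$.
\end{lemma}

\begin{proof}
By Putinar's theorem we may assume $r\ge1$. Let $Z=\bigcup_kF_k$, $I_k=I(F_k)$ and
$J_k=\{j\mid g_j=0\text{ on }F_k\}$. The $g_j$ with $j\in J_k$ generate $I_k$. For
small $\eps>0$ the function $a_k-\eps\sum_{j\in J_k}g_j$ is nonnegative at all
vertices and zero on $F_k$. Hence $a_k=\sum_{j\in J_k}c_{kj}g_j$ with all
$c_{kj}>0$. The ideals $I_k$ are pairwise comaximal, so there are polynomials
$e_k$ with $1-e_k\in I_k^2$ and $e_k\in I_i^2$ for $i\ne k$. Put
\[
  b_k=\sum_{j\in J_k}c_{kj}g_j(1-g_j)^{2n},\qquad h_n=h-\sum_ke_k^2b_k .
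\]
It suffices to show that $h_n\in\qm(P)$ for large $n$. For each $k$,
\[
 h_n=(a_k-b_k)+\Big[(h-a_k)+(1-e_k^2)b_k-\sum_{i\ne k}e_i^2b_i\Big]\in I_k^2 .
\]
Let $\Delta_k=\max_{j\in J_k}g_j$. On $P$ we have $0\le b_i\le a_i$, so the bracket
is at most $C\Delta_k^2$ in absolute value, while
$a_k-b_k\ge c\Delta_k\min(n\Delta_k,1/2)$. Here $c$ and $C$ do not depend on $n$.
Thus for large $n$ we have $h_n>0$ wherever $0<\Delta_k<c/(2C)$. Since $b_i\to0$
uniformly on $P$, it follows that $h_n>0$ on $P\setminus Z$ for large $n$. The last
two terms in the bracket lie in $I_k^3$. So for $z\in F_k$ and $\xi\in\R^d$,
\begin{equation}\label{eq:hessian}
 \xi^T\nabla^2h_n(z)\,\xi\ge(cn-C)\sum_{j\in J_k}(\nabla g_j\cdot\xi)^2 .
\end{equation}
Fix a large $n$, for which in particular $cn>C$.

Let $q$ be a vector of generators of $I=\bigcap_kI_k$. By comaximality
$h_n\in I^2$, so $h_n=q^TMq$ with a symmetric polynomial matrix $M$. Let the rows
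of a matrix $S$ generate the syzygies of $q$. Then
$\dim\ker S(z)=\dim I/\mathfrak m_zI$, where $\mathfrak m_z$ is the maximal ideal of
$z$. For $z\in P\setminus Z$ this dimension is one, and $\ker S(z)$ is spanned by
$q(z)$. For $z\in F_k$ the ideals $I$ and $I_k$ agree locally, so the dimension is
the codimension of $F_k$, and $\ker S(z)$ is the image of the Jacobian of $q$ at
$z$. In both cases $M(z)$ is positive definite on $\ker S(z)$, by $h_n(z)>0$ and by
\eqref{eq:hessian}, respectively. By compactness, $M+\lambda S^TS$ is positive
definite on $P$ for large $\lambda$. As $h_n=q^T(M+\lambda S^TS)q$,
Proposition~\ref{prop:matrix} gives $h_n\in\qm(P)$.
\end{proof}

Let $V$ be the vertex set of $P$ and $\Delta(x)$ the distance from $x$ to $V$.

\begin{cor}\label{cor:sharp}
If a polynomial $h$ satisfies $h\ge\eps\Delta$ on $P$ for some $\eps>0$, then
$h\in\qm(P)$.
\end{cor}

\begin{proof}
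Every zero $v\in P$ of $h$ is a vertex, and the first order Taylor polynomial of
$h$ at $v$ is at least $\eps|x-v|$ on $P$. Apply Lemma~\ref{lem:faces}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
We may assume that $f$ is nonconstant. Sufficiency follows from
Lemmas~\ref{lem:geometry} and~\ref{lem:faces}. For necessity let
$p=f^*-f=\sigma_0+\sum_j\sigma_jg_j$, let $F$ be an optimal face, and let
$J=\{j\mid g_j=0\text{ on }F\}$. The sums of squares $\sigma_0$ and $\sigma_j$,
$j\notin J$, vanish on $F$. Hence they vanish on $\aff F$ together with their
gradients, and
\[
  \nabla p=\sum_{j\in J}\sigma_j\nabla g_j\qquad\text{on }\aff F .
\]
Let $\xi$ satisfy $\nabla g_j\cdot\xi\ge0$ for all $j\in J$. Then the multilinear
function $\nabla p\cdot\xi$ is nonnegative on
$\aff F=\aff F_1\times\cdots\times\aff F_l$. An affine function that is nonnegative
on a whole affine space is constant there. So $\nabla p\cdot\xi$ is constant in
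each block, and hence on $\aff F$. These vectors $\xi$ form a full-dimensional
cone. Thus $\nabla p$ is constant on each of the finitely many optimal faces.
\end{proof}

\subsection{Certificates on a single polytope}
Fix $P$ and write $g=(g_1,\ldots,g_m)$. For $v\in V$ put
\[
 \ell_v=\frac1m\sum_{j:\,g_j(v)=0}g_j,\qquad
 b_v=\prod_{j:\,g_j(v)>0}\frac{g_j}{g_j(v)},\qquad
 \rho_v=b_v^2(1-\ell_v)^{2n},
\]
where $n$ will be fixed in Lemma~\ref{lem:affine}. On $P$ we have
$c|x-v|\le\ell_v\le1$. Both $b_v$ and $\rho_v$ equal $1$ at $v$ and $0$ at the other
vertices. Define
\[
 \Pi h=\sum_{v\in V}h(v)\rho_v,\qquad
 \omega=\sum_{v\in V}\ell_v\prod_{w\in V\setminus\{v\}}|x-w|^2 .
\]
Then $\Pi h$ interpolates $h$ on $V$, and it is sos if $h\ge0$ on $V$. Moreover
$\omega\in\qm(P)$, and $c\Delta\le\omega\le C\Delta$ on $P$.

\begin{lemma}\label{lem:affine}
The integer $n$ can be chosen so that the following holds. If $a\ge0$ on $P$ is
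affine and $a\ge\gamma\ge0$ at the midpoints of all edges, then
$a-\Pi a\succeq_Cc\gamma\omega$.
\end{lemma}

\begin{proof}
Fix $j$. If $g_j(v)>0$, then $g_j$ divides $b_v$. Hence $\Pi g_j=g_j^2\Xi$ with
$\Xi$ sos. The polynomial $B=\sum_{v:\,g_j(v)>0}g_j(v)b_v^2/g_j$ does not depend on
$n$ and is at most $1$ on $V$. So $B\le1+C\Delta$ on $P$, and for large $n$,
\[
  g_j\Xi\le e^{-2nc\Delta}(1+C\Delta)\le e^{-\Delta}\qquad\text{on }P .
\]
Fix an $n$ that works for all $j$. Then $1-g_j\Xi\ge c\Delta$ on $P$, and
Corollary~\ref{cor:sharp} gives
\begin{equation}\label{eq:facet}
 g_j-\Pi g_j=g_j(1-g_j\Xi)=g_j(1-g_j\Xi)^2+g_j^2\Xi\,(1-g_j\Xi)\in\qm(P).
\end{equation}
It also follows that $\ell_v-\Pi\ell_v\ge c\,\ell_v\Delta$ on $P$. Near $v$ we have
$\Pi\ell_v=O(|x-v|^2)$. Together these give $\ell_v-\Pi\ell_v\ge c\Delta$ on $P$, and
so $\ell_v-\Pi\ell_v\succeq_Cc\,\omega$, again by Corollary~\ref{cor:sharp}.

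Now let the vertex $v$ minimize $a$. Every other vertex $w$ has a neighbor $w'$
with $a(w')\le a(w)$, whence $a(w)\ge\gamma$. So $a-\gamma\ell_v$ is nonnegative on
$P$ and is a nonnegative combination of the $g_j$. By~\eqref{eq:facet},
$a-\Pi a\succeq_C\gamma(\ell_v-\Pi\ell_v)$.
\end{proof}

To control error terms, put $\|r\|_t=\inf\{\alpha\ge0\mid r^2\preceq_t\alpha^2\}$.
This can be finite only if $\deg r\le t$. For a convex combination
$r=\sum\mu_kr_k$, the polynomial $\sum\mu_kr_k^2-r^2$ is sos. Hence the closed set
$\{r\mid\|r\|_t\le1\}$ is convex, and $\|\cdot\|_t$ satisfies the triangle
inequality. If $\|r\|_t\le\alpha$ with $\alpha>0$, then $\pm r\preceq_t\alpha$,
because $2\alpha(\alpha\pm r)=(\alpha\pm r)^2+\alpha^2-r^2$.

Chebyshev kernels are a standard source of certificates on the cube;
see~\cite{gkv}. We need a version that loses only constant factors.

\begin{lemma}\label{lem:cube}
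Let $N\ge1$. If $H\in\R[u_1,\ldots,u_m]$ has degree at most $N$ in each variable
and $|H|\le1$ on $[0,1]^m$, then $\|H(g)\|_{CN}\le C$.
\end{lemma}

\begin{proof}
We may assume that $N$ is an integer. Let $\mathsf T_k$ be the Chebyshev
polynomials of $[0,1]$ and $\nu$ the arcsine probability measure. Put
\[
 W(s,y)=\frac1N\sum_{k=1}^N\big(2\mathsf T_k(s)\mathsf T_k(y)-\mathsf T_{2k}(y)\big),
 \qquad Z(s,y)=1+2\sum_{k=1}^{3N}\mathsf T_k(s)\mathsf T_k(y).
\]
Then $W(s,s)=1$, and $Z$ reproduces polynomials of degree at most $3N$. With
$\mathbf W=\prod_jW(u_j,y_j)$ and $\mathbf Z=\prod_jZ(u_j,y_j)$ we therefore have
$H(u)=\int H(y)\,\mathbf W\mathbf Z\,d\nu^m(y)$. By orthogonality, the sos polynomial
\[
 S(s)=\int W(s,y)^2\,d\nu(y)\int Z(s,y)^2\,d\nu(y)
\]
is at most $\frac9{2N}(6N+1)\le32$ on $[0,1]$. Now
\[
 \prod_jS(u_j)-H(u)^2=\int(1-H^2)\mathbf W^2\int\mathbf Z^2
 +\Big[\int H^2\mathbf W^2\int\mathbf Z^2-\Big(\int H\mathbf W\mathbf Z\Big)^2\Big],
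\]
where $H=H(y)$ under the integrals. By Lagrange's identity, the right-hand side is
an integral of squares of polynomials in $u$ of degree at most $CN$. So it is sos.
Finally, by (R1)--(R3),
\[
 32^m-\prod_jS(g_j)=\sum_j32^{m-j}\big(32-S(g_j)\big)\prod_{i<j}S(g_i)\succeq_{CN}0.
 \qedhere
\]
\end{proof}

Recall Markov's inequality: a polynomial of degree at most $t$ that is bounded by
$1$ on $[0,1]$ has derivative bounded by $2t^2$ there~\cite{be}. Given $N\ge1$,
choose $k\equiv3\pmod4$ with $N\le k\le N+4$, and define the polynomial
$\tau=\tau_N$ by $\tau(\sin^2\theta)=\sin(k\theta)/(k\sin\theta)$. Then $\tau(0)=1$,
and on $[0,1]$
\begin{equation}\label{eq:tau}
  \tau(y)^2\le1,\qquad y^2\tau(y)^2\le N^{-2}y,\qquad(1-\tau(y))^2\le CN^2y ,
\end{equation}
the last by Markov's inequality. The degree $(k-1)/2$ of $\tau$ is odd and all its
roots lie in $(0,1)$. So $\tau>1$ for $y<0$ and $\tau<0$ for $y>1$. Consequently
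$(1-\tau)/y$ is nonnegative on $\R$, and
\begin{equation}\label{eq:tausos}
  y\,(1-\tau(y))\ \text{ is sos.}
\end{equation}

\begin{lemma}\label{lem:markov}
If $\|r\|_t\le1$ and $r$ vanishes on $V$, then $r^2\preceq_{Ct}Ct^2\omega$.
\end{lemma}

\begin{proof}
By Markov's inequality and duality there are finitely many $s_k\in[0,1]$ and
$\mu_k\in\R$, with $\sum|\mu_k|\le2t^2$, such that $h'(0)=\sum\mu_kh(s_k)$ whenever
$\deg h\le t$. Apply this to $h(s)=r((1-s)x+sz)$ with $z\in P$. By (R2) we get
$\|\nabla r\cdot(z-x)\|_t\le2t^2$. Taking the difference for two suitable points $z$
yields $\|\partial_ir\|_t\le Ct^2$ for each coordinate $i$.

Fix $v\in V$ and let $J=\{j\mid g_j(v)=0\}$. We have $r=\sum_i(x-v)_iR_i$ with
$R_i=\int_0^1(\partial_ir)(v+s(x-v))\,ds$, and $\|R_i\|_t\le Ct^2$ by (R2) and
convexity. All relations below hold in order $Ct$. First,
\[
 r^2\preceq d\sum_i(x-v)_i^2R_i^2\preceq Ct^4|x-v|^2\preceq Ct^4\sum_{j\in J}g_j^2 ,
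\]
since the last sum is a positive definite quadratic form in $x-v$. Let
$\tau=\tau_t$ and $\chi=\prod_{j\in J}\tau(g_j)$. By~\eqref{eq:tau} and (R1)--(R3),
deleting a factor $\tau(g_j)^2$ from a product of squares increases the product
with respect to $\preceq$. Writing $1-\chi$ as a telescoping sum, we obtain
\begin{align*}
 \chi^2r^2&\preceq Ct^4\sum_{j\in J}g_j^2\tau(g_j)^2\preceq Ct^2\ell_v,\\
 (1-\chi)^2r^2&\preceq(1-\chi)^2\preceq C\sum_{j\in J}(1-\tau(g_j))^2\preceq Ct^2\ell_v .
\end{align*}
Hence $r^2\preceq Ct^2\ell_v$. Multiply by $A_v=\prod_{w\ne v}|x-w|^2$ and sum over
$v$. The claim follows because $\sum_vA_v\succeq_Cc$ by Putinar's theorem.
\end{proof}

\subsection{Polynomial barycentric coordinates}
We shall treat the factors of $\P$ one at a time, writing each point of a factor as
an affine combination of its vertices with polynomial coefficients that are almost
sos. We begin with rational coefficients.

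Call $\Lambda\in\R(u_1,\ldots,u_m)$ \emph{subtraction-free} if it is a quotient of
nonzero polynomials with nonnegative coefficients. For $u\in\R^m_{>0}$ let
$\DD_\kappa(u)$ be the complex polydisc given by $|z_j-u_j|\le\kappa u_j$ for all
$j$. Comparing monomial by monomial, we find $\kappa>0$ and $k$ such that, for all
$u,u'\in\R^m_{>0}$, the function $\Lambda$ has no pole in $\DD_\kappa(u)$ and
\begin{equation}\label{eq:moderate}
 \Big|\frac{\Lambda(z)}{\Lambda(u)}-1\Big|\le\frac12\quad(z\in\DD_\kappa(u)),\qquad
 \frac{\Lambda(u')}{\Lambda(u)}\le\max_j\max\Big(\frac{u_j}{u'_j},\frac{u'_j}{u_j}\Big)^k .
\end{equation}
Call $\Lambda$ \emph{tame} if it is subtraction-free and $\nabla\Lambda$ is bounded on
$\bigcup_u\DD_\kappa(u)$ for some $\kappa>0$.

Tawarmalani~\cite{tawarmalani} observed that the double description method yields
rational barycentric coordinates. The following variant of his construction gives
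tame ones. Let $U\subseteq\R^m$ be the linear span of $g(P)$. It meets $\R^m_{>0}$,
and the extreme rays of the cone $U\cap\R^m_{\ge0}$ are spanned by the $g(v)$,
$v\in V$.

\begin{lemma}\label{lem:dd}
There are tame functions $\Lambda_v$ with $\sum_{v\in V}\Lambda_v(u)\,g(v)=u$ for all
$u\in U\cap\R^m_{>0}$.
\end{lemma}

\begin{proof}
We show by induction on the codimension that every subspace $U'\supseteq U$ admits
finitely many vectors $w_k\in U'\cap\R^m_{\ge0}$ and tame functions $\Lambda_k$ with
$\sum_k\Lambda_k(u)w_k=u$ on $U'\cap\R^m_{>0}$. For $U'=\R^m$ take the unit vectors
and $\Lambda_k=u_k$.

Suppose we have such data for $U'$. Then the $w_k$ span $U'$. Let $h$ be a linear
form that vanishes on $U$ but not on $U'$. Put $h_k=h(w_k)$ and
$\Gamma=\sum_k|h_k|\Lambda_k$, which is tame. At positive points of $U'\cap\ker h$,
\[
  \sum_{h_i>0}h_i\Lambda_i=\sum_{h_k<0}|h_k|\Lambda_k=\Gamma/2 .
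\]
Keep the pairs $(w_k,\Lambda_k)$ with $h_k=0$, and replace the others by the pairs
\[
  \big(|h_k|w_i+h_iw_k,\ 2\Lambda_i\Lambda_k/\Gamma\big),\qquad h_i>0>h_k .
\]
The new vectors lie in $\ker h$, and the weighted sum is unchanged at those points.
The quotients $\Lambda_i/\Gamma$ and $\Lambda_k/\Gamma$ are bounded on $\R^m_{>0}$, and
hence by~\eqref{eq:moderate} on the polydiscs for small $\kappa$. The quotient rule
now shows that the new functions are tame.

For $U'=U$, expand the $w_k$ as nonnegative combinations of the $g(v)$ and collect
terms. No $\Lambda_v$ is zero, since no extreme ray can be omitted.
\end{proof}

Let $o$ be the average of the vertices and $\bar g=g(o)\in\R^m_{>0}$. We pass to
polynomials by approximating analytic square roots; analytic sums of squares are
also used for degree bounds in~\cite{zhaogan}. What matters here is the second
estimate below.

\begin{lemma}\label{lem:approx}
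Fix a subtraction-free $\Lambda$. For $0<\delta\le1$ and $K\ge1$ there is a real
polynomial $s$ of degree at most $K\delta^{-1/2}$ in each variable such that
\[
  |s(u)^2-\Lambda(u+\delta\bar g)|\le Ce^{-cK}\Lambda(u+\delta\bar g)
  \qquad\text{on }[0,1]^m .
\]
If $\Lambda$ is tame, then the left-hand side is also at most $Ce^{-cK}\delta$.
\end{lemma}

\begin{proof}
We start with an estimate of Paley--Wiener type. Fix a real Schwartz function $\Phi$
on $\R^m$, even in each variable, whose Fourier transform equals $1$ on
$[-\frac12,\frac12]^m$ and is supported in $[-1,1]^m$. Write
$\Phi_K(\zeta)=K^m\Phi(K\zeta)$. Fix $b>0$ and $k\ge0$. If $\psi$ is holomorphic near
the strip $\mathcal S=\{\zeta\mid|\operatorname{Im}\zeta_j|\le b\text{ for all }j\}$
and $|\psi(\zeta)|\le(1+|\zeta|)^k$ on $\mathcal S$, then
\begin{equation}\label{eq:pw}
  \Big|\psi(0)-\int_{\R^m}\psi\,\Phi_K\Big|\le Ce^{-cK}.
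\end{equation}
Indeed, by a partition of unity, $\Phi_2-\Phi$ is a sum of $2m$ entire functions
$\Psi$, each having a smooth Fourier transform with compact support in a half-space
$\pm\xi_j\ge\frac14$. Let $\mathbf e_j$ be the $j$-th unit vector. Integration by
parts gives
$|\Psi(\zeta\pm iy\mathbf e_j)|\le Ce^{-y/8}(1+|\zeta|)^{-k-m-1}$ for real $\zeta$ and
$y\ge0$. Shifting the contour by $\pm ib\,\mathbf e_j$ in each term, we obtain
$|\int\psi\,(\Phi_{2K}-\Phi_K)|\le Ce^{-bK/8}$. Summation over $K,2K,4K,\ldots$
proves~\eqref{eq:pw}.

Put $\eps=\sqrt\delta$ and $Y_j(\theta)=\sin^2\theta_j+\delta\bar g_j$. For real
$\theta$ we have $\eps\le C\sqrt{Y_j(\theta)}$. So for complex $\zeta$ with all
$|\zeta_j|\le1$,
\begin{equation}\label{eq:sine}
 |\sin2(\theta_j+\eps\zeta_j)|\le C\sqrt{Y_j(\theta)},\qquad
 |Y_j(\theta+\eps\zeta)-Y_j(\theta)|\le C|\zeta_j|\,Y_j(\theta).
\end{equation}
Take $\kappa$ so small that \eqref{eq:moderate} and, in the tame case, the gradient
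bound hold. By~\eqref{eq:sine} we can choose $b\le1$, independently of $\delta$, such
that $Y(z)\in\DD_{\kappa/2}(Y(\operatorname{Re}z))$ for $z\in\eps\mathcal S$. Then
$F=\Lambda\circ Y$ has positive real part on $\eps\mathcal S$, and $\phi=\sqrt F$ is
holomorphic there. The function $\sqrt{Y_j}$ is $1$-Lipschitz on $\R^m$. So for real
$\zeta$ the ratio $Y_j(\theta+\eps\zeta)/Y_j(\theta)$ and its inverse are at most
$C(1+|\zeta|)^2$. With~\eqref{eq:moderate} this gives
\begin{equation}\label{eq:phi}
 c(1+|\zeta|)^{-k}\le\frac{|\phi(\theta+\eps\zeta)|}{\phi(\theta)}\le C(1+|\zeta|)^k
 \qquad(\theta\in\R^m,\ \zeta\in\mathcal S).
\end{equation}
The function $\tilde\phi(\theta)=\int\phi(\theta+\eps\zeta)\Phi_K(\zeta)\,d\zeta$ is
even and $\pi$-periodic in each variable, with frequencies at most $K/\eps$. Hence
$\tilde\phi(\theta)=s(\sin^2\theta_1,\ldots,\sin^2\theta_m)$ for a polynomial $s$ of
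the required degree. By \eqref{eq:pw} and~\eqref{eq:phi},
$|\tilde\phi-\phi|\le Ce^{-cK}\phi$ on $\R^m$. In particular
$|\tilde\phi+\phi|\le C\phi$, and the first claim follows.

If $\Lambda$ is tame, Cauchy's estimates for $\Lambda$ and $\nabla\Lambda$ give, on
$\DD_{\kappa/2}(u)$,
\[
 |\partial_j\Lambda|\le C\min\Big(1,\frac{\Lambda(u)}{u_j}\Big)
 \le C\sqrt{\frac{\Lambda(u)}{u_j}},\qquad
 |\partial_i\partial_j\Lambda|\le\frac C{\max(u_i,u_j)}\le\frac C{\sqrt{u_iu_j}} .
\]
By the chain rule and~\eqref{eq:sine}, $|\nabla F|\le C|\phi|$ and $|\nabla^2F|\le C$
on $\eps\mathcal S$. Hence $|\nabla^2\phi|\le C/|\phi|$ there. By~\eqref{eq:phi}, the
Taylor remainder
$\psi(\zeta)=\phi(\theta+\eps\zeta)-\phi(\theta)-\eps\nabla\phi(\theta)\cdot\zeta$
satisfies $|\psi(\zeta)|\le C\delta(1+|\zeta|)^{k+2}/\phi(\theta)$ on $\mathcal S$.
Since $\Phi_K$ is even with integral one,
$\int\psi\,\Phi_K=\tilde\phi(\theta)-\phi(\theta)$. So~\eqref{eq:pw} yields
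$|\tilde\phi-\phi|\le Ce^{-cK}\delta/\phi$, and the second claim follows.
\end{proof}

The next proposition is the central step. It involves an extra variable $y$, for
which we will later substitute a polynomial in the other blocks.

\begin{prop}\label{prop:bary}
For $0<\gamma\le\delta\le1$ there are polynomials $\lambda_v(x)$, $v\in V$, such that
$\sum_va(v)\lambda_v=a$ for every affine function $a$, and
\[
  y\,(\lambda_v(x)+\delta)+\gamma\,\omega(x)\in\qm_{CT(\gamma,\delta)}(P\times[0,1]).
\]
\end{prop}

\begin{proof}
Let $K=K_0\log(2\delta/\gamma)$ and $N=K\delta^{-1/2}=K_0T(\gamma,\delta)$, where $K_0$
is a large constant. The other constants in this proof do not depend on $K_0$, and
all relations $\preceq$ hold in order $CN$.

Take the $\Lambda_v$ from Lemma~\ref{lem:dd} and a common denominator $D$ with
nonnegative coefficients. Lemma~\ref{lem:approx}, applied to the $\Lambda_v$ and to
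$1/D$, provides polynomials $s_v$ and $s$. Let $\eta=e^{-cK}$, with $c$ the least of
the constants in the exponents. For affine $a$ put
\begin{gather*}
 E(u)=1-s(u)^2D(u+\delta\bar g),\qquad
 H_a(u)=(1-E(u))\sum_va(v)\big(\Lambda_v(u+\delta\bar g)-s_v(u)^2\big),\\
 r_a=a+\delta a(o)-\sum_va(v)\,s_v(g)^2 .
\end{gather*}
These are polynomials of degree at most $CN$. For fixed $a$ we have $|E|\le C\eta$ and
$|H_a|\le C\eta\delta$ on $[0,1]^m$. The $g_j$ span the affine functions, so
Lemma~\ref{lem:dd} gives $\sum_va(v)\Lambda_v(g+\delta\bar g)=a+\delta a(o)$ on $P$.
Hence $r_a=H_a(g)+E(g)r_a$ on $P$, and therefore identically. By
Lemma~\ref{lem:cube},
\[
  r_a^2\preceq2H_a(g)^2+2E(g)^2r_a^2\preceq C\eta^2\delta^2+C\eta^2r_a^2 .
\]
For large $K_0$ the last term can be absorbed on the left, so
$\|r_a\|_{CN}\le C\eta\delta$.

Choose $d+1$ affinely independent vertices and the dual basis $(a_v)$ of the affine
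functions. Let $r_v=r_{a_v}$ for these vertices and $r_v=0$ for the others. Then
$\sum_va(v)r_v=r_a$ for all affine $a$. Thus the polynomials
\[
  \lambda_v=s_v(g)^2+r_v-\delta/|V|
\]
satisfy $\sum_va(v)\lambda_v=a$.

Fix $v$ and let $\alpha=C\eta\delta$ be a bound for $\|r_v\|_{CN}$. Then
$\Pi(r_v+\alpha)$ is sos, and $r=r_v+\alpha-\Pi(r_v+\alpha)$ vanishes on $V$. Since
$\|\rho_w\|_C\le C$ by Putinar's theorem, $\|r\|_{CN}\le C\eta\delta$.
Lemma~\ref{lem:markov} gives
$r^2\preceq CN^2\eta^2\delta^2\omega=CK^2\eta^2\delta\,\omega$. For large $K_0$ we have
$CK^2\eta\le1$ and $\eta\le\gamma/\delta$, and so
\[
  \alpha\le\delta,\qquad r\succeq-\delta,\qquad r^2\preceq\gamma\omega .
\]
With $\tau=\tau_N(y)$, it follows from \eqref{eq:tausos} and~\eqref{eq:tau} that
\[
 yr=y\tau r+y(1-\tau)r\succeq-y^2\tau^2-r^2-\delta y(1-\tau)
 \succeq-3\delta y-\gamma\omega .
\]
As $\lambda_v+2\delta-r$ is sos, we conclude that
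$y(\lambda_v+5\delta)+\gamma\omega\succeq0$. It remains to replace $(\gamma,\delta)$ by
$(\gamma/5,\delta/5)$.
\end{proof}

\subsection{The order of exactness}
Let $\Pi_i$ and $\omega_i$ be the operator and the polynomial attached to $P_i$, in the
variables $x_i$. From now on $\Pi=\Pi_1\cdots\Pi_l$ and
$\Omega=\omega_1+\cdots+\omega_l$. On $\P$ the polynomial $\Omega$ is comparable to the
distance from the vertex set.

\begin{prop}\label{prop:upper}
Let $l\ge1$ and $0<\gamma\le\delta\le1$. Let $p$ be multilinear with $0\le p\le1$ on
$\P$, with $\mu_1(p)\ge\gamma$, and with $\mu_i(p)\ge\delta$ for $i\ge2$. Then
\[
  p-\Pi p\succeq_{CT(\gamma,\delta)}c\gamma\,\Omega .
\]
In particular, $p\in\qm_{CT(\gamma,\delta)}(\P)$.
\end{prop}

\begin{proof}
The last assertion follows from the first because $\Pi p$ is sos. We use induction on
$l$; the case $l=1$ is Lemma~\ref{lem:affine}. Let $l\ge2$ and $T=T(\gamma,\delta)$,
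and let $\Pi'$ and $\Omega'$ refer to $\P'=P_2\times\cdots\times P_l$. For a vertex $v$
of $P_1$, the induction hypothesis applies to $p(v,\cdot)$ with parameters
$(\delta,\delta)$. As $T(\delta,\delta)\le T$, it gives a constant $c_1>0$ with
\[
  G_v:=p(v,\cdot)-\Pi'p(v,\cdot)-c_1\delta\,\Omega'\succeq_{CT}0 .
\]
The $G_v$ lie in a fixed bounded subset of a finite-dimensional space of polynomials
vanishing at the vertices of $\P'$. Apply Corollary~\ref{cor:sharp} to $C\Omega'\pm G$
and Putinar's theorem to $C\pm G$, for $G$ in a basis of this space. This gives a
constant $C_1$ with $G_v\preceq_CC_1\Omega'$ and $G_v\preceq_CC_1$.

Let $\eps\in(0,1]$ be a constant, chosen below. The orders may depend on $\eps$, but
the numbered constants do not. Apply Proposition~\ref{prop:bary} to $P_1$ with
parameters $(\eps\gamma,\eps\delta)$, and substitute $y=G_v/C_1$. The degree of $G_v$ is
bounded, and both $y$ and $1-y$ become elements of $\qm_{CT}(\P)$. So by (R1), in order
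$CT$,
\[
 \lambda_vG_v\succeq-\eps\delta G_v-C_1\eps\gamma\omega_1
 \succeq-C_1\eps\,(\delta\Omega'+\gamma\omega_1).
\]
The polynomial $p-\Pi'p-c_1\delta\Omega'$ is affine in $x_1$, so it equals
$\sum_v\lambda_vG_v$. Summing over $v$ gives
\begin{equation}\label{eq:first}
  p-\Pi'p\succeq_{CT}c_1\delta\,\Omega'-C_2\eps\,(\delta\Omega'+\gamma\omega_1).
\end{equation}
For a vertex $w=(w_2,\ldots,w_l)$ of $\P'$ let $\rho_w=\prod_i\rho_{w_i}(x_i)$, which is
a square. By Lemma~\ref{lem:affine},
\begin{equation}\label{eq:second}
 \Pi'p-\Pi p=\sum_w\rho_w\,\big(p(\cdot,w)-\Pi_1p(\cdot,w)\big)
 \succeq_Cc_2\gamma\,\omega_1\sum_w\rho_w .
\end{equation}
Consider the fixed polynomial $h=\frac12c_1\Omega'+c_2\omega_1\sum_w\rho_w$. Near the
vertices of $\P'$ we have $\sum_w\rho_w\ge\frac12$, and elsewhere on $\P'$ we have
$\Omega'\ge c$. Hence $h\ge c\,\Omega$ on $\P$, and Corollary~\ref{cor:sharp} gives
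$h\succeq_Cc_3\Omega$. Choose $\eps$ with $C_2\eps\le\frac12\min(c_1,c_3)$. Adding
\eqref{eq:first} and~\eqref{eq:second} and using $\delta\ge\gamma$, we get
\[
  p-\Pi p\succeq_{CT}\gamma\,(h-C_2\eps\,\omega_1)\succeq_C\tfrac12c_3\gamma\,\Omega .
  \qedhere
\]
\end{proof}

The lower bounds come from a square face. The use of the inequalities of Markov and
Chebyshev for degree lower bounds goes back to Stengle~\cite{stengle}. Baldi and
Slot~\cite{baldislot} applied them at a corner of the square.

\begin{lemma}\label{lem:lower}
Let $0<\alpha\le\beta\le\frac12$. If $xy+\alpha x+\beta y\in\qm_t([0,1]^2)$, then
$t\ge c\,T(\alpha,\beta)$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality~\cite{be}, a polynomial of degree at most $2t$ that is bounded
by $1$ on $[s,1]$, where $0<s\le\frac12$, is bounded by $e^{Ct\sqrt s}$ on $[-2s,1]$.

Let $\sigma$ be the multiplier of the constraint $y\ge0$ in a certificate, and put
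$B=x+\beta-\sigma$. The other terms of the certificate add up to $\alpha x+yB$. Hence
\begin{equation}\label{eq:B}
 B\le x+\beta\ \text{ on }\R^2,\qquad
 \alpha x+yB\ge0\ \text{ on }[0,1]\times(-\infty,1].
\end{equation}
Fix $x\in(0,1]$, and put $s=1/(2t^2)$ and $W=x+\beta+\alpha x/s$. By~\eqref{eq:B},
$|B|\le W$ for $y\in[s,1]$. The inequalities of Chebyshev and Markov give
$|\partial_yB|\le CW/s$ for $y\in[-s,1]$. Therefore
\[
  0\le\alpha x+yB(x,0)+CWy^2/s\qquad(|y|\le s).
\]
The values $y=\pm\sqrt{\alpha xs/W}$ lie in this range and yield
$|B(x,0)|\le C\sqrt{\alpha xW/s}$. In particular $B(0,0)=0$, so $b(x)=B(x,0)/x$ is a
polynomial.

Let $K=t\sqrt\beta$. Then $\alpha/s=2K^2\alpha/\beta\le2K^2$. For $x\in[\beta,1]$ we get
$W\le2x(1+K^2)$ and thus $|b(x)|\le CK(1+K)\sqrt{\alpha/\beta}$. On the other hand,
$b(-2\beta)\ge\frac12$ by~\eqref{eq:B}. Chebyshev's inequality now gives
$\sqrt{2\beta/\alpha}\le CK(1+K)e^{CK}$. The right-hand side is at most $e^{C'K}$ for a
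constant $C'$, so $K\ge c\log(2\beta/\alpha)$.
\end{proof}

Fix a vertex $v=(v_1,\ldots,v_l)$ of $\P$ and edges $E_1\ni v_1$ of $P_1$ and
$E_2\ni v_2$ of $P_2$. Let $F=E_1\times E_2\times\{(v_3,\ldots,v_l)\}$. Let $x$ and $y$ be
the multiples of $\ell_{v_1}(x_1)$ and $\ell_{v_2}(x_2)$ that identify $F$ with
$[0,1]^2$. Let $a$ be an affine function that vanishes on $F$ and is at least $1$ at all
vertices of $\P$ outside $F$. By (R2), a certificate on $\P$ restricts to a certificate of
the same order on $[0,1]^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
The upper bound is Proposition~\ref{prop:upper} for $p=(f^*-f)/(f^*-\min_\P f)$, after
renumbering the blocks. For the lower bound let $\delta$ be small and take $f=-p$ with
\[
  p=\kappa\,(xy+a)+2\gamma x+2\delta y ,
\]
where $\kappa\in[c,1]$ is chosen so that $\max_\P p=1$. We have $\min_\P p=p(v)=0$. At the
midpoints of the two edges of $F$ through $v$, the values of $p$ are $\gamma$ and $\delta$.
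At the midpoints of all other edges, $p\ge\kappa/2\ge\delta$. So $\gamma$ and $\delta$ are
the two smallest margins. Restricting to $F$ and applying Lemma~\ref{lem:lower} gives
$t^*(f)\ge c\,T(2\gamma/\kappa,2\delta/\kappa)\ge c\,T(\gamma,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (3)]
Choose $C_0$ such that $p=(f^*-f)/C_0\le1$ on $\P$ for all $f$ in the unit ball. For an
edge $E=[w,w']$ let $X_E=(f(w)-f(w'))/(2C_0)$. This is a nonzero linear form in $f$. Since
$p\ge0$, the value of $p$ at the midpoint of $E$ is at least $|X_E|$. Let $E$ minimize
$\gamma=|X_E|$, and let $E'$ minimize $\delta=|X_{E'}|$ among the edges whose type differs
from that of $E$. Almost surely $\gamma>0$, and then Proposition~\ref{prop:upper} gives
$t^*(f)\le C_1T(\gamma,\delta)$. Hence $f_t\ne f^*$ implies
\begin{equation}\label{eq:region}
  |X_E|\le2\,|X_{E'}|\exp\big(-t\,|X_{E'}|^{1/2}/C_1\big).
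\end{equation}
For any fixed pair of edges of different types, the forms $X_E$ and $X_{E'}$ are linearly
independent, as one sees on linear objectives. So their joint density is bounded. The
planar region~\eqref{eq:region} has area
\[
  8\int_0^\infty s\,e^{-t\sqrt s/C_1}\,ds=96\,C_1^4\,t^{-4}.
\]
Summing over the finitely many pairs of edges proves the upper bound.

For the lower bound write $f(v)-f=\kappa xy+\alpha x+\beta y$ on $F$. Then
$\kappa,\alpha,\beta$ are linearly independent linear forms in $f$. Complete them to a
coordinate system on the space of objectives. In a small box around the objective
$-(xy+a)$ we have $\frac12\le\kappa\le2$, and $f(w)<f(v)$ for all vertices $w\notin F$.
Consider the objectives in this box with $0<\alpha\le\beta\le\eps t^{-2}$, where $\eps>0$
is a small constant. They form a set of volume at least $c\,\eps^2t^{-4}$. For each of them
$v$ is optimal, so Lemma~\ref{lem:lower} gives $t^*(f)\ge c\beta^{-1/2}>t$. Since $t^*$ is
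invariant under positive scaling of $f$, we can move this set into the unit ball by a fixed
dilation.
\end{proof}

\begin{remark}
The upper bound only uses randomness in the linear part of $f$. Take any objective in the
unit ball and add to its linear coefficients independent noise, uniform on $[-\eps,\eps]$
with $0<\eps\le1$. The joint densities above are then at most $C\eps^{-2}$. The same proof
gives the smoothed estimate $\Pr[f_t\ne f^*]\le C\eps^{-2}t^{-4}$.
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Containment of polytopes}
Let $P\subseteq\R^d$ be a full-dimensional $\HH$-polytope, and let $Q$ be a $\VV$-polytope
with the origin in its interior. Its polar $Q^\circ$ is an $\HH$-polytope, and
$P\subseteq Q$ holds exactly when $f(x,z)=x^Tz$ is at most $1$ on $P\times Q^\circ$. Step
$t$ \emph{certifies} the containment if $f_t\le1$. Kellner and
Theobald~\cite[Theorems 4.2 and 4.3]{kt} showed that some step does so if $f^*<1$, or if
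$f^*=1$ is attained at finitely many points. These turn out to be the only cases.

\begin{thm}
Let $P\subseteq Q$. Some step of the hierarchy certifies this containment if and only if
$P\cap\partial Q$ is a finite, possibly empty, set of points, each lying in the relative
interior of a facet of $Q$.
\end{thm}

\begin{proof}
If $P\cap\partial Q=\emptyset$, then $f^*<1$ and Putinar's theorem applies. Otherwise
$f^*=1$, and certification is the same as finite convergence. The gradient
$\nabla f=(z,x)$ is injective. By Theorem~\ref{thm:main}~(1), convergence is finite if and
only if the optimal set is finite. The optimal pairs consist of a point
$x\in P\cap\partial Q$ and a point $z$ of the face of $Q^\circ$ conjugate to the smallest
face of $Q$ containing $x$. This conjugate face is a single point exactly when that
smallest face is a facet.
\end{proof}

In~\cite[Example 4.9]{kt} the authors ask for the first step that certifies containment of
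the $\HH$-cube $[-1,1]^d$ in the same cube given by its vertices. For $d\ge2$ there is no
such step, and the same is true whenever $P=Q$.

\subsection{Bimatrix games}
Consider a bimatrix game with entrywise positive payoff matrices $A$ and $B$. Let
$P_1=\{x\ge0\mid B^Tx\le\one\}$, $P_2=\{y\ge0\mid Ay\le\one\}$ and
\[
  f(x,y)=x^T(A+B)y-\one^Tx-\one^Ty .
\]
Then $f^*=0$. The optimal solutions other than the origin correspond bijectively to the
Nash equilibria $(x/\one^Tx,\,y/\one^Ty)$, and the equilibrium payoffs are $1/\one^Ty$ and
$1/\one^Tx$; see~\cite{ms,vonstengel}. Kellner~\cite{kellner} deduced finite convergence for
nondegenerate games. We can now treat all games.

\begin{thm}
The hierarchy for the game $(A,B)$ converges in finitely many steps if and only if
$\big((A+B)y,\,(A+B)^Tx\big)$ takes finitely many values on the optimal set. This holds for
every constant-sum game, degenerate or not. If $A+B$ is square and invertible, it holds
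exactly when the game has finitely many equilibria.
\end{thm}

\begin{proof}
The displayed pair differs from $\nabla f$ by a constant, so the first and last claims follow
from Theorem~\ref{thm:main}~(1). In a constant-sum game all entries of $A+B$ are equal, so the
pair depends only on $\one^Tx$ and $\one^Ty$. These numbers are the same for all equilibria,
since the payoffs are.
\end{proof}

\end{document}
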